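\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\re}{\rho_{\mathrm e}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Note on Galerkin Inverse Iteration\\ and the Essential Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the minimum eigenvalue $\lambda_1>0$ of a selfadjoint eigenvalue
problem be isolated and of finite multiplicity, and let inverse
iteration be started from a vector with Rayleigh quotient below the
infimum $\lambda_2$ of the remaining spectrum. If the corrections
carry arbitrary relative errors of size $\eta<1$ in the energy norm,
the best possible convergence factor is
$\eta+(1-\eta)\lambda_1/\lambda_2$ [Knyazev and Neymeyr, Linear
Algebra Appl. 358 (2003)]. We ask what becomes of this factor when
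the corrections are Galerkin approximations from subspaces that
contain the current iterate. Let $r(g)$ be the positive root of
$r^2=(1-\eta^2)gr+\eta^2$. We show that the estimate of Knyazev and
Neymeyr then holds with the smaller factor $r(\lambda_1/\lambda_2)$.
If the subspaces become dense, the asymptotic rate is at most
$\max\{\lambda_1/\lambda_2,\,r(\lambda_1/\Sigma)\}$, where $\Sigma$
is the bottom of the essential spectrum. Both values are the exact
worst-case rates for every problem with unbounded Rayleigh quotient.
In subspaces that become dense, errors below an explicit threshold
therefore do not affect the rate at all, and this threshold is
positive precisely when $\lambda_2<\Sigma$.
\end{abstract}

\section{Introduction}

The convergence theory of approximate inverse iteration goes back to
D'yakonov and Orekhov \cite{DO}. For matrices it was brought into a
sharp form by Knyazev and Neymeyr \cite{KN1,KN2}; see also
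\cite{AKNOZ}. Rohwedder, Schneider, and Zeiser \cite{RSZ} transferred
the sharp estimate to operators and perturbed iterations, and
Yserentant \cite{Y} gave an elementary analysis that admits an
essential spectrum and corrections of any origin. Two numbers enter
all these bounds: the relative accuracy $\eta$ of the corrections, and
the ratio of the minimum eigenvalue $\lambda_1$ to the infimum
$\lambda_2$ of the rest of the spectrum. The same holds for Neymeyr's
sharp bound \cite{N} for the variant with a line search, applied to
problems whose spectrum is not bounded above. Whether there is an
essential spectrum, and where it begins, plays no role. On the other
hand, the first example of an approximate correction named in \cite{Y}
is the best approximation from a finite dimensional subspace, and this
is far from being an arbitrary perturbation. How fast does the
iteration converge with such Galerkin corrections, and does it then
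notice the essential spectrum?

We answer this question in the setting of \cite{Y}, that is, for an
isolated minimum eigenvalue of finite multiplicity and an initial
Rayleigh quotient below $\lambda_2$, and for subspaces that contain
the current iterate. Theorem~\ref{thm:step} replaces the factor of
Knyazev and Neymeyr in every step by a strictly smaller one, which
differs from $\lambda_1/\lambda_2$ only by a term of order $\eta^2$.
Theorem~\ref{thm:dense} shows that, in subspaces that become dense,
the errors interact asymptotically only with the essential spectrum.
Theorem~\ref{thm:exact} shows that both bounds are the exact
worst-case rates for each single problem with unbounded Rayleigh
quotient. For a purely discrete spectrum and subspaces that become
dense, the worst-case rate is $\max\{\lambda_1/\lambda_2,\eta\}$. The
number of steps is then governed by the larger of the quantities
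$1/(1-\lambda_1/\lambda_2)$ and $1/(1-\eta)$, and no longer by their
product. For nested subspaces we obtain upper and lower bounds. They
coincide for a discrete spectrum and for small errors below the
threshold, but not in general.

Some features of these results have predecessors. Golub and Ye
\cite{GY} found a rate in the form of a maximum for inexact inverse
iteration with geometrically decreasing inner tolerances; here the
relative tolerance is fixed. That compactness turns an eigenvalue
problem on fine subspaces into a small perturbation of a source
problem is the basis of two-grid methods \cite{XZ} and of the analysis
of adaptive eigenvalue solvers \cite{DXZ,CG}. These works, like the
adaptive wavelet method in \cite{DRSZ}, aim at error orders and
complexity. To our knowledge, the exact convergence factors and their
dependence on the essential spectrum have not been determined before.
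Our proofs use only the spectral theorem and its standard
consequences.

\section{Galerkin inverse iteration in a general setting}

Let $H$ be a real separable Hilbert space with inner product $a(u,v)$
and energy norm $\|u\|$. Orthogonality, selfadjointness, and
normalization always refer to this inner product. Let $(u,v)$ be a
second, continuous inner product on $H$, and let
\[
\lambda(u)=\frac{a(u,u)}{(u,u)}
\]
be the Rayleigh quotient. The equation $a(Gf,\chi)=(f,\chi)$,
$\chi\in H$, defines a bounded, selfadjoint, positive, and injective
operator $G$. The spectrum of the eigenvalue problem consists of the
reciprocals of the nonzero spectral points of $G$. We assume that its
minimum $\lambda_1>0$ is an isolated eigenvalue with finite
dimensional eigenspace $E_1\neq H$. The infimum of the remaining
spectrum is $\lambda_2$, and $\Sigma\geq\lambda_2$ is the infimum of
the essential spectrum, with $\Sigma=\infty$ if $G$ is compact. We set
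\begin{equation}
T=\lambda_1G,\qquad C=I-T,\qquad
\rho=\frac{\lambda_1}{\lambda_2},\qquad
\re=\frac{\lambda_1}{\Sigma}.
\end{equation}
Then $T$ is the identity on $E_1$, and $0\leq T\leq\rho$ on
$E_1^\bot$. If $H$ is infinite dimensional, $\re$ is the maximum of
the essential spectrum of $T$.

Let $u$ be normed and $\lambda=\lambda(u)<\lambda_2$. The exact
correction $w=u-\lambda Gu$ solves
\begin{equation}\label{eq:w}
a(w,\chi)=a(u,\chi)-\lambda\,(u,\chi),\qquad\chi\in H,
\end{equation}
and is orthogonal to $u$. We choose a closed subspace $S$ that
contains $u$, with orthogonal projection $\Pi$, and replace $w$ by the
Galerkin solution $v=\Pi w$ of (\ref{eq:w}) in $S$. The subspace has
to be so rich that
\begin{equation}\label{eq:acc}
\|w-v\|\leq\eta\,\|w\|,
\end{equation}
where $0<\eta<1$ is fixed. With $\theta=1-\eta^2$, we thus have
\begin{equation}\label{eq:gal}
a(u,v)=0,\qquad a(v,w)=\|v\|^2\geq\theta\,\|w\|^2.
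\end{equation}
The last inequality is equivalent to (\ref{eq:acc}) and is an
idealized form of D\"orfler's bulk criterion \cite{D}. The next
iterate is
\begin{equation}\label{eq:next}
u'=\frac{u-v}{\|u-v\|},\qquad u-v=\lambda\,\Pi Gu,\qquad
\|u-v\|^2=1+\|v\|^2.
\end{equation}
Adding $u$ to a given subspace cannot increase the error
(\ref{eq:acc}). For nested subspaces, the condition $u\in S$ passes
automatically from one step to the next.

An \emph{admissible iteration} is a sequence $u_0,u_1,\ldots$ with
$\lambda(u_0)<\lambda_2$ that is generated in this way with subspaces
$S_k\ni u_k$ and projections $\Pi_k$. The subspaces are
\emph{exhausting} if $\Pi_k\chi\to\chi$ for all $\chi\in H$. The
\emph{rate} of the iteration is
\begin{equation}
R=\limsup_{k\to\infty}\,\big(\lambda(u_k)-\lambda_1\big)^{1/(2k)}.
\end{equation}
It is convenient to measure errors in the seminorm
$|z|=a(Cz,z)^{1/2}$, for which $\|Cz\|\leq|z|\leq\|z\|$. For normed
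$u$ with $\lambda=\lambda(u)<\lambda_2$,
\begin{equation}\label{eq:lin}
|u|^2=1-\frac{\lambda_1}{\lambda},\qquad
\|w-Cu\|=\Big(\frac{\lambda}{\lambda_1}-1\Big)\|Tu\|
\leq\rho^{-1}|u|^2.
\end{equation}
Hence $R=\limsup|u_k|^{1/k}$. As $|u|$ is equivalent to the distance
of $u$ to $E_1$, the number $R$ is also the rate at which the iterates
approach the eigenspace.

Our results are expressed in terms of the function
\begin{equation}\label{eq:r}
r(g)=\frac{\theta g}{2}+\sqrt{\frac{\theta^2g^2}{4}+\eta^2},
\qquad 0\leq g<1.
\end{equation}
The value $r=r(g)$ is the positive root of $r^2-\theta gr-\eta^2$ and
therefore satisfies
\begin{equation}\label{eq:r2}
1-r^2=\theta\,(1-gr).
\end{equation}
The function is continuous and increasing, with $r(0)=\eta$ and
$g<r(g)<1$. At the point $\eta+(1-\eta)g$, the quadratic polynomial
takes the value $\eta(1-\eta)^2g(1-g)$, so that
\begin{equation}\label{eq:cmp}
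r(g)<\eta+(1-\eta)\,g,\qquad 0<g<1.
\end{equation}
For fixed $g>0$ and small $\eta$, one has
$r(g)=g+\eta^2(1-g^2)/g+O(\eta^4)$.

\section{The error estimate for a single step}

We consider one step (\ref{eq:next}) and write $\lambda'=\lambda(u')$.
If $\lambda=\lambda_1$, then $w=0$ and $u'=u$. Let therefore
$\lambda_1<\lambda<\lambda_2$, so that $w$ and $v$ are different from
zero. We set
\[
B=I-\lambda G,\qquad
\alpha=\frac{\lambda}{\lambda_1}-1,\qquad
\beta=1-\frac{\lambda}{\lambda_2},\qquad
\pi(t)=(t+\alpha)(t-\beta).
\]
The spectrum of $B$ is contained in $\{-\alpha\}\cup[\beta,1]$, where
$\pi$ is nonnegative. The spectral measure $\mu$ of $B$ with respect
to $u$ is a probability measure with mean value $a(w,u)=0$ and second
moment $\|w\|^2$. This yields Temple's inequality
$\int\pi\,d\mu=\|w\|^2-\alpha\beta\geq0$, or
\begin{equation}
0<x\leq1,\qquad x=\frac{\alpha\beta}{\|w\|^2}.
\end{equation}
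Let $\nu=\|v\|$ and $z=v/\nu$. By (\ref{eq:gal}), the vectors $u$ and
$z$ are orthonormal, and the compression of $\lambda G$ to their span
has the matrix
\begin{equation}\label{eq:mat}
\begin{pmatrix}1&-\nu\\-\nu&\nu^2+\Delta\end{pmatrix}.
\end{equation}
This defines the number $\Delta$. It is the determinant of a positive
semidefinite matrix and hence nonnegative.

\begin{lemma}\label{lm:tau}
The relative decrease $\tau=\lambda/\lambda'-1$ of the Rayleigh
quotient is
\begin{equation}\label{eq:tau}
\tau=\nu^2+\frac{\nu^2}{1+\nu^2}\,\Delta.
\end{equation}
\end{lemma}

\begin{proof}
The vector $u-v$ has the coordinates $(1,-\nu)$. The quadratic form
(\ref{eq:mat}) takes there the value $(1+\nu^2)^2+\nu^2\Delta$.
Division by $\|u-v\|^2=1+\nu^2$ gives $\lambda/\lambda'$.
\end{proof}

A large residual $w$ thus forces a large decrease. If the residual is
close to the minimum permitted by Temple's inequality, the determinant
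$\Delta$ has to help. We bound it by enclosing a resolvent from both
sides, in the spirit of the Gauss and Gauss--Radau bounds in
\cite{GM}.

\begin{lemma}\label{lm:det}
For all $\epsilon>0$,
\begin{equation}\label{eq:det}
\Delta\,\geq\,
\frac{\theta\epsilon}{1+\epsilon-x}\,\frac{\pi(x)}{x}-\eta^2\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Delta\geq0$, we can assume $\pi(x)\geq0$. Let $s=1+\epsilon$
and $J=a((s-B)^{-1}u,u)$. On the spectrum of $B$,
\[
\frac{\pi(s)}{s-t}-(s+t+\alpha-\beta)
=\frac{\pi(t)}{s-t}\leq\frac{\pi(t)}{\epsilon}.
\]
We integrate with respect to $\mu$, multiply by $s$, and use
$s(s+\alpha-\beta)=\pi(s)+\alpha\beta$. The result is
\[
\pi(s)(sJ-1)\leq
\alpha\beta+\frac{s}{\epsilon}\,(\|w\|^2-\alpha\beta)
=\frac{s-x}{\epsilon}\,\|w\|^2.
\]
On the other hand, $s-B=\lambda G+\epsilon$ is positive definite, and
$J$ is the maximum of $2a(f,u)-a((s-B)f,f)$ over all $f\in H$. If $f$
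is restricted to the span of $u$ and $z$, (\ref{eq:mat}) gives
\[
J\geq\frac{\nu^2+\Delta+\epsilon}{s(\nu^2+\Delta+\epsilon)-\nu^2},
\qquad
sJ-1\geq\frac{\nu^2}{s(\Delta+\epsilon)+\epsilon\nu^2}.
\]
As $\pi(s)>0$, the two bounds for $sJ-1$ imply
\[
\Delta+\epsilon\,\geq\,\frac{\epsilon\nu^2}{\|w\|^2}
\bigg(\frac{\pi(s)}{s(s-x)}-\frac{\|w\|^2}{s}\bigg)
=\frac{\epsilon\nu^2}{\|w\|^2}\bigg(1+\frac{\pi(x)}{x(s-x)}\bigg).
\]
Here we have used the identity
$\pi(s)/s-\pi(x)/x=(s-x)(1+\|w\|^2/s)$. The assertion follows from
$\nu^2\geq\theta\|w\|^2$.
\end{proof}

\begin{theorem}\label{thm:step}
Let $\lambda(u)<\lambda_2$, let $S$ contain $u$, and let $v=\Pi w$
satisfy {\rm(\ref{eq:acc})}. Then $\lambda(u')\leq\lambda(u)$ and
\begin{equation}\label{eq:step}
\frac{\lambda(u')-\lambda_1}{\lambda_2-\lambda(u')}\,\leq\,
r(\rho)^2\;\frac{\lambda(u)-\lambda_1}{\lambda_2-\lambda(u)}.
\end{equation}
\end{theorem}

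\begin{proof}
The monotonicity follows from Lemma~\ref{lm:tau}. Let $r=r(\rho)$ and
\[
\delta=1-\rho=\beta+\rho\alpha,\qquad
n=\frac{1-r}{\delta},\qquad
N=\beta+r^2\alpha=\delta+(r^2-\rho)\alpha.
\]
The two quotients in (\ref{eq:step}) are equal to
$\rho(\alpha-\tau)/(\beta+\tau)$ and $\rho\alpha/\beta$. We have
therefore to show that $N\tau\geq(1-r^2)\alpha\beta$. The right hand
side of (\ref{eq:tau}) increases with $\nu^2$, and
$\nu^2\geq\theta\alpha\beta/x$. By (\ref{eq:r2}), and because
$1-\rho r=(n+r)\delta$, it thus suffices to prove
\begin{equation}\label{eq:goal}
N\Big(1+\frac{\theta\alpha\beta}{x}+\Delta\Big)\,\geq\,
(1-r^2)\,\alpha\beta+(n+r)\,\delta x.
\end{equation}

By (\ref{eq:r2}), $(1-r)(1+r-\theta\rho)=\theta\delta$, and
$r-\theta\rho=\eta^2/r$. Hence
\[
n=\frac{\theta r}{r+\eta^2},\qquad
\theta-n=n\,(r-\theta\rho)\geq n\,(r-\rho)>0.
\]
In (\ref{eq:det}) we choose $\epsilon=r(1-x)/\eta^2$ if $x<1$, and let
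$\epsilon$ tend to zero if $x=1$. In both cases,
\[
\Delta\,\geq\,
n\Big(x+\alpha-\beta-\frac{\alpha\beta}{x}\Big)-r\,(1-x).
\]
Since $1-r=n(\beta+\rho\alpha)$, this leads to
\[
1+\frac{\theta\alpha\beta}{x}+\Delta\,\geq\,
(n+r)\,x+n(1+\rho)\,\alpha+n(r-\rho)\,\frac{\alpha\beta}{x}.
\]
We insert this bound and use $N/x\geq\beta$ and $1-r^2=n(1+r)\delta$.
The difference of the two sides of (\ref{eq:goal}), divided by
$\alpha$, is then at least
\[
(n+r)(r^2-\rho)\,x+
n\,\big[(1+\rho)N+(r-\rho)\beta^2-(1+r)\,\delta\beta\big].
\]
Because of $\beta=\delta-\rho\alpha$, the term in square brackets
equals
\[
\rho(1+\rho)\,\delta+
(r-\rho)\,\alpha\,\big((1+\rho)(r+\rho)-\rho\beta\big)
\,\geq\,\rho(1+\rho)\,\delta.
\]
It remains to check that
\[
(n+r)(r^2-\rho)\,x+(1+\rho)\,\rho\,(1-r)\,\geq\,0.
\]
This is clear for $r^2\geq\rho$. Otherwise it follows from $x\leq1$
and the inequalities $n+r\leq1+\rho$ and $\rho-r^2\leq\rho(1-r)$, both
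of which hold because $r\geq\rho$.
\end{proof}

Every admissible iteration therefore converges with a rate
$R\leq r(\rho)$. The estimate in \cite{KN1,RSZ} for arbitrary $v$
satisfying (\ref{eq:acc}) is (\ref{eq:step}) with $\eta+(1-\eta)\rho$
in place of $r(\rho)$. By (\ref{eq:cmp}), the new factor is always
smaller.

The condition $u\in S$ cannot be omitted from Theorem~\ref{thm:step}.
To see this, let $u$ be a combination of eigenvectors for $\lambda_1$
and $\lambda_2$, with $\lambda_1<\lambda<\lambda_2$. The vector
$v=\theta w-\eta\sqrt{\theta}\,\|w\|u$ is the best approximation of
$w$ in its own span and satisfies (\ref{eq:acc}). The new iterate is a
multiple of $u-\sigma w$, with $\sigma=1-\eta\|w\|+O(\eta^2)$. The
resulting factor $(1-\sigma\beta)/(1+\sigma\alpha)$ exceeds $\rho$ by
a term of first order in $\eta$, and so exceeds $r(\rho)$ for small
$\eta$.

\section{Convergence in exhausting subspaces}

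A Galerkin error is almost orthogonal to everything that the subspace
approximates well. To exploit this, we fix a level $0<g<1$ and denote
by $P$ and $Q$ the spectral projections of $T$ for the intervals
$(g,1)$ and $[0,g]$. The error of $u$ splits into
\[
\ell=|Pu|,\qquad h=|Qu|,\qquad |u|^2=\ell^2+h^2.
\]
If $g>\re$, the range of $P$ is spanned by finitely many eigenvectors.
We begin with an estimate on the range of $Q$. Its proof represents
the perturbation by a selfadjoint operator, a device known from the
theory of variable preconditioning \cite{KL}.

\begin{lemma}\label{lm:ball}
Let $0\leq d\leq c$, and let $y$ and $f$ be elements of the range of
$Q$ with $\|f\|\leq d\,\|Cy\|$. Then
\begin{equation}
|y-c\,Cy-f|\,\leq\,\max\{1-(c-d)(1-g),\;c+d-1\}\;|y|.
\end{equation}
\end{lemma}

\begin{proof}
We work on the range of $Q$, where $1-g\leq C\leq1$. A suitable
multiple $K$ of a reflection is selfadjoint and satisfies $KCy=f$ and
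$\|K\|\leq d$. Then
\[
C^{1/2}(y-c\,Cy-f)=\big(I-C^{1/2}(c+K)\,C^{1/2}\big)\,C^{1/2}y,
\]
and the selfadjoint operator $C^{1/2}(c+K)C^{1/2}$ lies between
$(c-d)(1-g)$ and $c+d$.
\end{proof}

\begin{lemma}\label{lm:rec}
If $\|(I-\Pi)P\|\leq\varepsilon\leq1$, the two parts of the error of
$u'$ satisfy
\begin{equation}\label{eq:rec}
\begin{aligned}
\ell'&\,\leq\,(\rho+\varepsilon)\,\ell+\varepsilon h+2\rho^{-1}|u|^2,\\
h'&\,\leq\,\ell+r(g)\,h+2\rho^{-1}|u|^2.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Since $\|u-v\|\geq1$, it suffices to estimate the parts of $u-v$. Let
$\kappa=\rho^{-1}|u|^2$. By (\ref{eq:lin}), $\|w-Cu\|\leq\kappa$ and
$\|w\|\leq\ell+h+\kappa$. The first estimate follows from
\[
u-v=Tu+(Cu-w)+(I-\Pi)w,
\]
from $|PTu|\leq\rho\ell$, and from $\|P(I-\Pi)\|\leq\varepsilon$.

For the second, let $r=r(g)$ and determine $c$ and $0<d<1$ from
\[
c-d=\frac{1-r}{1-g},\qquad c+d=1+r.
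\]
By (\ref{eq:gal}) and (\ref{eq:r2}),
\[
\|v-cw\|^2-d^2\|w\|^2=(c^2-d^2)\|w\|^2-(2c-1)\|v\|^2
=\frac{1-gr}{1-g}\,\big(\theta\|w\|^2-\|v\|^2\big)\leq0.
\]
With $y=Qu$, we obtain
\[
\|Qv-c\,Cy\|\leq\|v-c\,Cu\|\leq d\,\|Cu\|+(c+d)\kappa
\leq d\,\|Cy\|+\ell+2\kappa.
\]
Thus $Qv=c\,Cy+f+\tilde f$ with elements $f$ and $\tilde f$ of the
range of $Q$ for which $\|f\|\leq d\|Cy\|$ and
$\|\tilde f\|\leq\ell+2\kappa$. Lemma~\ref{lm:ball} now gives
$|Q(u-v)|\leq rh+\ell+2\kappa$.
\end{proof}

For small $\varepsilon$, the linear part of (\ref{eq:rec}) is almost
triangular. The part $\ell$ is reduced as in exact inverse iteration.
The part $h$ is exposed to the full error, but it is separated from
$\lambda_1$ by a wider gap.

\begin{theorem}\label{thm:dense}
Consider an admissible iteration. If
$\|(I-\Pi_k)P\|\leq\varepsilon$ for all sufficiently large $k$, where
$0<\varepsilon\leq1$, then
\begin{equation}\label{eq:eps}
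R\,\leq\,\max\{\rho,\,r(g)\}+2\sqrt{\varepsilon}.
\end{equation}
If the subspaces are exhausting, or if they are nested and $\lambda_1$
is simple, then
\begin{equation}\label{eq:dense}
R\,\leq\,\max\{\rho,\,r(\re)\}.
\end{equation}
\end{theorem}

\begin{proof}
The quantity $m_k=\max\{\ell_k,\sqrt{\varepsilon}\,h_k\}$ is
equivalent to $|u_k|$ and tends to zero by Theorem~\ref{thm:step}. For
large $k$, Lemma~\ref{lm:rec} yields
\[
m_{k+1}\leq
\big(\max\{\rho,r(g)\}+\varepsilon+\sqrt{\varepsilon}+O(m_k)\big)\,m_k,
\]
which proves (\ref{eq:eps}). If the subspaces are exhausting and
$g>\re$, then $\|(I-\Pi_k)P\|$ tends to zero, because $P$ has finite
rank. We can thus let first $\varepsilon$ tend to zero and then $g$ to
$\re$, and obtain (\ref{eq:dense}).

Let finally the subspaces be nested and $\lambda_1$ be simple. The
closure $H_\infty$ of their union contains the $u_k$. As these
approach the line $E_1$, it also contains $E_1$, and we can assume
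that it is larger. If the eigenvalue problem is restricted to
$H_\infty$, its minimum eigenvalue remains $\lambda_1$, while
$\lambda_2$ and $\Sigma$ do not decrease by the min-max principle. The
exact corrections are replaced by their projections onto $H_\infty$.
This leaves the $v_k$ unchanged and preserves (\ref{eq:gal}). The
iteration is therefore admissible for the restricted problem, for
which the subspaces are exhausting.
\end{proof}

The estimate (\ref{eq:eps}) shows that density is needed only in the
limit. To come within a given distance of (\ref{eq:dense}), it is
enough that the subspaces approximate finitely many eigenvectors to a
fixed accuracy. These eigenvectors need not be known.

\section{The exact convergence rates}

From now on the Rayleigh quotient is assumed to be unbounded, as it is
for elliptic differential operators. Then $0$ belongs to the spectrum
of $T$, and even to its essential spectrum, because $T$ is injective.
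We fix a normed eigenvector $\phi\in E_1$. The spectral subspaces for
the neighborhoods of a point of the essential spectrum are infinite
dimensional. For any sequence of such points $g_j$, there is therefore
an orthonormal sequence $\psi_j$ in $E_1^\bot$ with
\begin{equation}\label{eq:weyl}
\|(T-g_j)\psi_j\|\leq2^{-j}.
\end{equation}

Our first construction is a zigzag between the spectral points $g$ and
$0$, like the one familiar from the method of steepest descent. The
directions involved change slowly, so that they escape from every
fixed finite dimensional subspace.

\begin{lemma}\label{lm:zig}
Let $g=\rho$ or $g=\re$, and let $g<t<r(g)$ and
$(2+g)t^2\neq g(1+2t)$. Then there is an admissible iteration in
finite dimensional subspaces with rate $R=t$. For $g=\re$, the
subspaces can be chosen exhausting.
\end{lemma}

\begin{proof}
If $g$ lies in the essential spectrum, we use (\ref{eq:weyl}) with
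$g_{2j}=g$ and $g_{2j+1}=0$ and set
\[
p_k=\frac{1}{\sqrt k}\sum_{j=k+1}^{2k}\psi_{2j},\qquad
q_k=\frac{1}{\sqrt k}\sum_{j=k+1}^{2k}\psi_{2j+1}.
\]
Both sequences tend weakly to zero. Otherwise $g=\rho$ is an
eigenvalue. We then take all $g_j=0$, define $q_k$ in the same way,
and let $p_k$ be a fixed normed eigenvector for $g$. In either case,
$p_k$ and $q_k$ are normed elements of $E_1^\bot$, and
\[
(T-g)p_k,\quad Tq_k,\quad p_{k+1}-p_k,\quad q_{k+1}-q_k,\quad
a(p_k,q_k)
\]
tend to zero. Let
\[
z_k=p_k+(-1)^kb\,q_k,\qquad b^2=\frac{(1-t)(t-g)}{t\,(1+t)}.
\]
For small $s>0$ and $0\leq\sigma\leq1$, we consider the normed version
$u$ of $\phi+sz_k$ and the candidate $\xi=\phi+\sigma sz_{k+1}$ for
its successor. The vector
\[
v=u-\frac{\xi}{a(\xi,u)}
\]
is orthogonal to $u$, and $u-v$ is a positive multiple of $\xi$. Since
$a(\xi,u)=1+O(s^2)$, and by (\ref{eq:lin}),
\begin{equation}\label{eq:exp}
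\begin{aligned}
v&=s\,\big[(1-\sigma)\,p_k+(-1)^k(1+\sigma)\,b\,q_k+o(1)\big],\\
w&=s\,\big[(1-g)\,p_k+(-1)^kb\,q_k+o(1)\big].
\end{aligned}
\end{equation}
The remainders tend to zero in norm, uniformly in $\sigma$, as
$k\to\infty$ and $s\to0$. Hence
\[
a(v,w-v)=s^2\big[\omega(\sigma)+o(1)\big],\qquad
\omega(\sigma)=(1-\sigma)(\sigma-g)-b^2\sigma(1+\sigma).
\]
By the choice of $b$, the polynomial $\omega$ vanishes at $t$. This
zero is simple, because
\[
t(1+t)\,\omega'(t)=g(1+2t)-(2+g)t^2.
\]
We fix a compact interval in $(0,1)$ that has $t$ as an interior point
and contains no other zero. For large $k$ and small $s$, the
intermediate value theorem provides a $\sigma$ in this interval with
$a(v,w-v)=0$.

Starting from a large index and a small $s$, we obtain in this way
numbers $\sigma_k$ and $s_{k+1}=\sigma_ks_k$, together with the
associated vectors $u_k$, $v_k$, and $w_k$. The $s_k$ decrease to
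zero. Thus $\omega(\sigma_k)\to0$ and $\sigma_k\to t$. As $|u_k|/s_k$
has a positive limit, $|u_k|^{1/k}\to t$. By (\ref{eq:exp}),
\[
\frac{\|v_k\|^2}{\|w_k\|^2}\;\to\;
\frac{(1-t)^2+(1+t)^2b^2}{(1-g)^2+b^2}=\frac{1-t^2}{1-gt},
\]
and this limit is greater than $\theta$, since $t<r(g)$. After
discarding finitely many steps, we therefore have
$\lambda(u_k)<\lambda_2$, and (\ref{eq:gal}) holds in every step.

It remains to specify the subspaces. Let $e_k$ be the normed version
of $w_k-v_k$. It is orthogonal to $u_k$ and $v_k$. With an orthonormal
basis $\chi_1,\chi_2,\ldots$ of $H$, let $S_k$ be spanned by $u_k$,
$v_k$, and the vectors
\[
\chi_j-a(\chi_j,e_k)\,e_k,\qquad j\leq k.
\]
Then $e_k$ is orthogonal to $S_k$, so that $v_k=\Pi_kw_k$. If $g=\re$,
the $e_k$ tend weakly to zero by (\ref{eq:exp}). The distance of each
$\chi_j$ to $S_k$ then tends to zero, and the subspaces are
exhausting.
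\end{proof}

The subspaces in this proof are not nested. Nested subspaces can delay
the iteration in another way, by releasing the eigenvector only one
direction at a time.

\begin{lemma}\label{lm:nest}
Let $t>\rho$ and $t^2<\eta^2+(1-\eta^2)\re^2$. Then there is an
admissible iteration in nested and exhausting finite dimensional
subspaces with rate $R=t$.
\end{lemma}

\begin{proof}
We can assume that $\lambda_1$ is simple. Otherwise we split off the
orthogonal complement of $\phi$ in $E_1$ and add it to all subspaces
at the end. Let $g=\re$, choose the $\psi_j$ according to
(\ref{eq:weyl}) with $g_j=g$, and complete $\phi,\psi_1,\psi_2,\ldots$
to an orthonormal basis by vectors $\chi_j$, as far as these are
needed. We set
\[
y_k=\sum_{j>k}t^j\psi_j,\qquad
x_k=y_k+\sum_{j=1}^kt^jg^{k-j}\psi_j,\qquad
\xi_k=\phi+x_k.
\]
The subspaces
\[
S_k=\spn\{\phi+y_k,\;\psi_1,\ldots,\psi_k,\;\chi_1,\ldots,\chi_k\}
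\]
are nested and exhausting, and $S_k$ contains $\xi_k$ and $\xi_{k+1}$.
Since $g<t<1$, we have $(T-g)x_k=o(t^k)$. Moreover,
\[
gx_k=x_{k+1}-(1-g)\,y_k,\qquad
\Pi_ky_k=\frac{\|y_k\|^2}{1+\|y_k\|^2}\,(\phi+y_k)=O(t^{2k}).
\]
It follows that $\Pi_kT\xi_k=\xi_{k+1}+f_k$ with $f_k=o(t^k)$.

We start the iteration (\ref{eq:next}) at a large index $k_0$ from the
normed version of $\xi_{k_0}$. Suppose that $u_k$ is a multiple of
$\xi_k+z_k$, with $z_k$ orthogonal to $\phi$ and $\|z_k\|\leq t^k$.
Then $u_{k+1}$ is a multiple of
\[
\xi_{k+1}+\Pi_kTz_k+f_k.
\]
The component of this vector along $\phi$ is $1+o(t^k)$, because
\[
|a(\Pi_kTz_k,\phi)|=|a(Tz_k,\phi-\Pi_k\phi)|\leq\|z_k\|\,\|y_k\|.
\]
Dividing by this component, we find
\[
\|z_{k+1}\|\leq\rho\,\|z_k\|+o(t^k),
\]
with a bound for the remainder that does not depend on $k_0$. As
$\rho<t$, the hypothesis $\|z_k\|\leq t^k$ persists if $k_0$ is large
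enough, and then $z_k=o(t^k)$. Therefore $|u_k|^{1/k}\to t$, and by
(\ref{eq:lin})
\[
w_k=(1-g)\,x_k+o(t^k),\qquad
(I-\Pi_k)w_k=(1-g)\,y_k+o(t^k).
\]
Summing the geometric series, we obtain
\[
\lim_{k\to\infty}\frac{\|w_k-v_k\|^2}{\|w_k\|^2}
=\lim_{k\to\infty}\frac{\|y_k\|^2}{\|x_k\|^2}
=\frac{t^2-g^2}{1-g^2}<\eta^2.
\]
The iteration is thus admissible from some index on.
\end{proof}

We can now state the main result. For a fixed problem and a fixed
$\eta$, let $R_{\mathrm{all}}$ be the supremum of the rates of all
admissible iterations in finite dimensional subspaces. Let
$R_{\mathrm{exh}}$ be the supremum over those in exhausting subspaces,
and $R_{\mathrm{nest}}$ the supremum over those in subspaces that are
both nested and exhausting.

\begin{theorem}\label{thm:exact}
For every problem as in Section~2 with unbounded Rayleigh quotient,
and for every $0<\eta<1$,
\begin{equation}\label{eq:exact}
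R_{\mathrm{all}}=r\Big(\frac{\lambda_1}{\lambda_2}\Big),\qquad
R_{\mathrm{exh}}=\max\Big\{\frac{\lambda_1}{\lambda_2},\;
r\Big(\frac{\lambda_1}{\Sigma}\Big)\Big\},
\end{equation}
and
\begin{equation}\label{eq:nest}
\max\bigg\{\frac{\lambda_1}{\lambda_2},\;
\sqrt{\eta^2+(1-\eta^2)\Big(\frac{\lambda_1}{\Sigma}\Big)^2}\;\bigg\}
\,\leq\,R_{\mathrm{nest}}\,\leq\,R_{\mathrm{exh}}.
\end{equation}
In particular, the factor in {\rm(\ref{eq:step})} cannot be improved
for any such problem.
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorems~\ref{thm:step} and
\ref{thm:dense}. Lemma~\ref{lm:zig} excludes at most one value of $t$
and hence gives $R_{\mathrm{all}}\geq r(\rho)$ and
$R_{\mathrm{exh}}\geq r(\re)$. In view of Lemma~\ref{lm:nest}, only
$R_{\mathrm{nest}}\geq\rho$ remains to be shown. Let $0<t<\rho$, and
let $u_0$ be the normed version of $\phi+z$, where $z\neq0$ is a small
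element of the spectral subspace of $T$ for the interval $[t,\rho]$.
Let $S_k$ be spanned by $u_0,Tu_0,\ldots,T^{k+1}u_0$ and the first $k$
elements of an orthonormal basis of $H$. Then $v_k=w_k$, the iterate
$u_k$ is a multiple of $\phi+T^kz$, and the rate is at least $t$.
\end{proof}

By (\ref{eq:exact}), exhausting subspaces guarantee the rate
$\lambda_1/\lambda_2$ of exact inverse iteration if and only if
\begin{equation}\label{eq:thr}
\eta^2\,\leq\,\frac{\rho\,(\rho-\re)}{1-\rho\re}.
\end{equation}
This threshold is positive precisely when $\lambda_2$ lies below the
essential spectrum. For the hydrogen operator
$-\frac12\Delta-|x|^{-1}+1$ on $\mathbb R^3$, for example,
$\lambda_1=1/2$, $\lambda_2=7/8$, and $\Sigma=1$. Condition
(\ref{eq:thr}) reads $\eta^2\leq2/35$ and admits errors of almost
$24$ percent. If $\lambda_2=\Sigma$, then (\ref{eq:nest}) shows that
every $\eta>0$ can slow the iteration down, even in nested subspaces.
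If the spectrum is discrete, then
\begin{equation}
R_{\mathrm{nest}}=R_{\mathrm{exh}}
=\max\Big\{\frac{\lambda_1}{\lambda_2},\;\eta\Big\}.
\end{equation}
The smaller the gap, the less accuracy is then needed to keep up with
the exact iteration. For $\lambda_1/\lambda_2=\eta=0.99$, the rate is
$0.99$, whereas the sharp factor for arbitrary perturbations is
$0.9999$ and corresponds to about a hundred times as many steps.

The two bounds in (\ref{eq:nest}) agree if $\Sigma=\infty$ or if
(\ref{eq:thr}) holds. In the remaining cases we have not determined
$R_{\mathrm{nest}}$ exactly. By (\ref{eq:r2}), however, the two
resulting bounds for $1-R_{\mathrm{nest}}^2$ differ at most by the
factor $1+\lambda_1/\Sigma<2$.

\end{document}
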